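# Random Delays for Continual Release under Gradual Privacy Expiration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continual release of statistics from a data stream when privacy expires gradually, so that an item of age $d$ may suffer privacy loss $h(d)$. We treat this constraint as a delay: each item is disclosed after a random time, and the error is governed by the number of items still pending. For releasing all low-sensitivity statistics at once, we show that a local random-delay mechanism has exactly the optimal error distribution at every round, even among mechanisms with a trusted curator. For a single statistic, we determine the worst-case error up to constants for every $h$, and show that MaxSum attains it. For counting, we determine the optimal maximum error up to constants at every confidence level, except when $h(d)/\ln d$ is close to one. Under any polynomial expiration, distinct elements can be counted with polylogarithmic error, while high-dimensional MaxSum requires nearly linear expiration.

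## 1 Introduction

Learning systems publish their state again and again as data arrive. They report running counts, cumulative gradients, and the score of the best model so far. Differential privacy under continual observation [5, 6] protects the people behind such streams, and it is a basic tool of private online and federated learning [13].

The cost of this protection is now well understood. Over $T$ rounds, a running count has optimal maximum error $\Theta(\log^2T)$ under pure privacy [2, 10]. The largest of many running sums (MaxSum) and the number of distinct elements both require error polynomial in $T$ [11, 12].

However, these results protect a year-old record as strongly as one that has just arrived. Many records, such as locations and page visits, become less sensitive with time. *Gradual privacy expiration* [1, 4] models this by allowing a privacy loss $h(d)$ that grows with the age $d$ of an item. Two basic questions about this model have remained open. Does expiration remove the polynomial error of statistics beyond counting? And what is the optimal error for a prescribed $h$, even for counting?

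### 1.1 Related Work

Bolot et al. [4] introduced expiring privacy. Andersson et al. [1] give the best published bounds, which concern counting alone. With a fixed delay $B$ and loss $O(\varepsilon(1+\log^\kappa d))$ after it, they obtain maximum error $O(B+\varepsilon^{-1}\log^{\max\{1,2-\kappa\}}T)$. They also show by packing that error $\alpha$ requires $\alpha h(2\alpha)=\Omega(\log(T/\alpha))$. These bounds meet only for particular $h$.

Without expiration, Jain et al. [12] show that MaxSum in dimension $m$ has error $\tilde\Theta(\min\{\sqrt T,m\})$ under pure privacy. Our MaxSum lower bound uses their input construction. Distinct elements with deletions require error $\Omega(T^{1/4})$ [11].

Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [10] recently proved the $\Omega(\log^2T)$ bound for counting. The former use a randomized tree decoder inspired by [9]. The latter use an exponential score and a telescoping potential. Our counting lower bound builds on these ideas. We add a decoder that works up to the threshold $h(d)=\ln d$, and a nesting argument that sums the contributions of different time scales.

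Gradual release of a single noisy value is studied in [14, 15, 18]. In particular, Pan [15] shows that randomized response can be relaxed repeatedly without wasting privacy. We use this primitive and claim no novelty for it.

Finally, our starting point comes from bandits. Blanchet, Xu and Zhou [3] control learning with stochastic delays through the number $G_t$ of missing rewards. They order the missing rewards by age and observe that the $i$-th has waited at least $i$ rounds. Hence $G_t$ has a much lighter tail than one delay: exponential delays give a sub-Gaussian $G_t$.

### 1.2 Our Contributions

An item can be hidden for a random time with tail about $e^{-h(d)}$. For rapidly growing $h$, the ordering argument of [3] then bounds the probability of $2j$ pending items by roughly $e^{-jh(j)}$. The same exponent appears in the packing bound of [1]. Accordingly, let $J$ be the least $j$ with $jh(j)\ge\ln(T/\beta)$, where $\beta$ is the failure probability. We identify what must be added to $J$ for three tasks.

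1. **All statistics at once** (Theorem 1). For every $h$, random delays give exactly the optimal error distribution at each round. For polynomially growing $h$ and an alphabet of size $K$, the optimal maximum error has order $J+\min\{d:h(d)\ge\ln K\}$.
2. **One statistic, on any alphabet** (Theorem 2). For every $h$, the worst-case error has order $J+\max_{d\le T}\min\{d,\sqrt{d/h(d)}\}$. For polynomially growing $h$, we also determine the error of MaxSum in every dimension.
3. **Counting** (Theorem 3). The additional term is a sum of $\ln(d/J)/(d\,h(d))$ over the ages at which $h(d)$ lies below $\ln d$, with an arbitrarily small multiplicative slack in this threshold. The mechanism knows neither $T$ nor $\beta$.

## 2 Problem Setup

We first describe the release tasks and then the privacy model. We write $z^+=\max\{z,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and subscripts show what they depend on. The symbol $\asymp$ means equality up to such constants.

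### 2.1 Continual Release

**Release procedure.** A stream $x_1,\dots,x_T\in\mathcal X$ is fixed in advance. At round $t$, a randomized mechanism reads $x_t$ and outputs $Y_t$. The *age* of item $s$ at round $t$ is $t-s+1$.

**Tasks.**

- *Universal release.* Here $|\mathcal X|=K\ge2$ and $Y_t\in\mathcal X^t$. The error $H_t$ is the Hamming distance between $Y_t$ and $(x_1,\dots,x_t)$. Evaluating any sensitivity-one statistic on $Y_t$ gives error at most $H_t$.
- *A single statistic.* Here $Y_t$ estimates a real number $f_t(x_1,\dots,x_t)$, with $f_0=0$. We call $f$ a *unit statistic* if replacing or appending one item changes it by at most one. MaxSum is the unit statistic with $\mathcal X=\{0,1\}^m$ and $f_t=\max_i\sum_{s\le t}x_{s,i}$. For example, it tracks the number of correct predictions of the best of $m$ classifiers.
- *Counting.* This is MaxSum with $m=1$. We write $S_t=\sum_{s\le t}x_s$.

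### 2.2 The Expiration Model

**Privacy.** Let $h:\{1,2,\dots\}\to[0,\infty)$ be nondecreasing. A mechanism is *$h$-private* if, for all $s\le t$, all streams $x,x'$ differing only at position $s$, and all events $E$ determined by $Y_1,\dots,Y_t$,
$$\mathbb P_x(E)\le e^{h(t-s+1)}\,\mathbb P_{x'}(E).$$
This is the definition in [1], with $h(d)=\varepsilon g(d-1)$. Constant $h\equiv\varepsilon$ gives ordinary $\varepsilon$-differential privacy ($\varepsilon$-DP).

**Performance criterion.** Fix $\beta\in(0,1/4]$. A mechanism is *$\alpha$-accurate* if, on every stream, its error is at most $\alpha$ in all $T$ rounds with probability at least $1-\beta$. For each task, $\mathrm{Err}$ denotes one plus the infimum of such $\alpha$ over $h$-private mechanisms. Define
$$\Lambda=\ln(T/\beta)>1,\qquad J=\min\big(\{T\}\cup\{j\ge1:\ jh(j)\ge\Lambda\}\big).$$
Let $\Gamma$ be the least positive integer such that $h(2^\Gamma d)\ge2h(d)$ whenever $2^\Gamma d\le T$. Always $\Gamma\le1+\log_2T$, and $\Gamma\le\lceil1/\kappa\rceil$ when $h(d)=\varepsilon d^\kappa$.

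**Assumption 1.** $J^2\le T/\beta$.

Only the lower bounds use this assumption. It holds whenever $h(\lfloor\sqrt T\rfloor)\ge\Lambda/\lfloor\sqrt T\rfloor$. The next proposition is the packing bound of [1], with the dependence on $\beta$ retained.

**Proposition 1.** *Under Assumption 1, an $h$-private, $\alpha$-accurate counter satisfies $J\le8\alpha+16$. The same holds for MaxSum and universal release, since both contain counting.*

Appendix A lists the parameters. All proofs not given in the main text are in Appendix C.

## 3 Delayed Randomized Response (DRR) for Universal Release

### 3.1 Algorithm: DRR

Put $p_d=K/(e^{h(d)}+K-1)$ for $d\le T$, and $p_{T+1}=0$. We use the convention $0/0=0$.

> **Algorithm 1: DRR**
> 1. When $x_s$ arrives, set $R_{s,T+1}=x_s$.
> 2. For $d=T,\dots,1$, set $R_{s,d}=R_{s,d+1}$ with probability $(1-p_d)/(1-p_{d+1})$. Otherwise *redraw* $R_{s,d}$ uniformly from $\mathcal X$. All choices are independent.
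> 3. At round $t$, output $(R_{s,t-s+1})_{s\le t}$.

Let the *delay* $D_s$ be the largest age at which item $s$ is redrawn, or $0$ if there is none. After this age, its report is correct. The probabilities in Step 2 telescope, so the delays are independent with $\mathbb P(D_s\ge d)=p_d$.

**Remark 1.** Each user can run Steps 1–2 alone, so no trusted curator is needed. The joint law of $R_{s,1},\dots,R_{s,d}$ does not depend on $T$. The reports can therefore also be sampled forward in time without knowing the horizon.

### 3.2 Preliminary Analysis

Call an item *pending* if its delay is at least its age. Let $G_t$ be the number of pending items at round $t$, so that $H_t\le G_t$. Put $G_T^*=\max_{t\le T}G_t$ and
$$d_K=\min\big(\{T\}\cup\{d:h(d)\ge\ln K\}\big).$$

**Proposition 2 (Properties of DRR, $G_t$ and $G_T^*$).**

1. *DRR is $h$-private.*
2. *Let $V\subseteq\{1,\dots,T\}$, and let $G_t(V)$ count the pending items with age in $V$. For integers $j\ge0$ and $n\ge1$,*
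$$\mathbb P\big(G_t(V)\ge j+n\big)\le\frac1{n!}\Big(\sum_{d\in V,\ d>j}p_d\Big)^n.\tag{1}$$
3. *With probability at least $1-\beta$, $G_T^*\le C_\Gamma(J+d_K)$.*

Part 2 is the ordering argument of [3, Proposition 1], in the form we need.

*Proof of part 2.* List the pending items by increasing age. The ages are distinct, so all but the first $j$ exceed $j$. The event therefore requires $n$ pending items with ages $j<d_1<\dots<d_n$ in $V$. By independence and a union bound, its probability is at most $\sum_{d_1<\dots<d_n}p_{d_1}\cdots p_{d_n}$. This is at most the right side of (1). $\square$

### 3.3 Error Bounds

Let $\bar G_t$ be a sum of independent Bernoulli variables with means $(1-1/K)p_d$, $d=1,\dots,t$.

**Theorem 1.**

1. *For every $h$ and every stream, the error $H_t$ of DRR has the law of $\bar G_t$. For every $h$-private mechanism and all $t,n$, some stream has $\mathbb P(H_t\ge n)\ge\mathbb P(\bar G_t\ge n)$.*
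2. *Under Assumption 1,*
$$c\,(J+d_K)\le\mathrm{Err}_{\rm universal}\le C_\Gamma(J+d_K).$$
*DRR attains the upper bound for all $T$ and $\beta$ simultaneously.*

### 3.4 Bounds for Special Cases

**Corollary 1.** *Let $h(d)=\varepsilon d^\kappa$ with $\kappa>0$. With probability at least $1-\beta$, DRR answers every sensitivity-one statistic at every round with error at most*
$$C_\kappa\Big(1+(\Lambda/\varepsilon)^{1/(1+\kappa)}+(\varepsilon^{-1}\ln K)^{1/\kappa}\Big).$$

This follows by evaluating $J$ and $d_K$. For linear expiration, the error has a sub-Gaussian tail even though the privacy guarantee is pure.

Consider distinct elements with insertions and deletions over a universe of size $U$. Then $K=2U+1$, and replacing one update changes the answer by at most two. For $U=\mathrm{poly}(T)$, any polynomial expiration thus replaces the $\Omega(T^{1/4})$ error of [11] by a polylogarithmic one.

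The corollary also applies to learning. For any hypothesis class and any loss in $[0,1]$, a minimizer of the cumulative loss on $Y_t$ is within $2H_t$ of optimal on the true stream.

## 4 Delayed Checkpoints (DCP) for a Single Statistic

The term $d_K$ is large when the alphabet is large, as it is for MaxSum. For a single statistic, we can instead delay occasional evaluations by a fixed time. Define
$$W_m=\max_{1\le d\le T}\min\Big\{d,\ \sqrt{d/h(d)},\ m/h(d)\Big\},$$
where division of a positive number by zero gives $\infty$. For a general unit statistic, take $m=\infty$.

### 4.1 Algorithm: DCP

Let $\mathrm{Cube}(n,\eta)$ be the law on $\mathbb R^n$ with density proportional to $e^{-\eta\|z\|_\infty}$ [17].

> **Algorithm 2: DCP**
> 1. Set $j=\lfloor\max\{J,W_m\}\rfloor+1$. If $j\ge T$, always output $0$. Let $\tau$ be the least $d\in[j,T]$ with $h(d)\ge m/j$, or $\infty$ if there is none.
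> 2. If $\tau<\infty$, then for each $r\ge0$ cut the stream into level-$r$ blocks of length $2^r\tau$. Exactly $2^r\tau$ rounds after a block ends, record its column sums plus $\mathrm{Cube}(m,h(2^r\tau)/(4\Gamma))$ noise.
> 3. At each *checkpoint* $t\in\{j,2j,\dots\}$, compute $\tilde f_t$. If $\tau=\infty$, let $\tilde f_t=f_t$. Otherwise put $u_r=2^r\tau(\lfloor t/(2^r\tau)\rfloor-1)^+$. Compute MaxSum from the exact items in $(u_0,t]$ and the recorded level-$r$ sums covering $(u_{r+1},u_r]$, $r\ge0$.
> 4. Split the checkpoints into consecutive groups of size $\lceil\Lambda\rceil$. Draw a $\mathrm{Cube}(\lceil\Lambda\rceil,\Lambda/(16j))$ vector in advance for each group. At round $t+j$, publish $\tilde f_t$ plus its coordinate of that vector.
> 5. At every round, output the latest published value, or $0$ if there is none.

### 4.2 Error Bounds

**Theorem 2.** *Let $h$ be arbitrary.*

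1. *For every unit statistic, DCP is $h$-private and $C(J+W_\infty)$-accurate.*
2. *Under Assumption 1, MaxSum in dimension $m$ satisfies*
$$c\,(J+W_m)\le\mathrm{Err}_{\rm MaxSum}\le C\,\Gamma^2(J+W_m).$$
*If $m\ge T$, then $\mathrm{Err}_{\rm MaxSum}\asymp J+W_\infty$ with universal constants. Hence part 1 is optimal for every such $h$.*

Evaluating $J$ and $W_m$ gives the following.

**Corollary 2.** *Fix $\varepsilon,\kappa>0$, let $h(d)=\varepsilon d^\kappa$, and suppose Assumption 1 holds. If $\kappa<1$, then*
$$\mathrm{Err}_{\rm MaxSum}\asymp\Lambda^{1/(1+\kappa)}+\min\big\{T^{(1-\kappa)/2},\ m^{(1-\kappa)/(1+\kappa)}\big\}.$$
*If $\kappa\ge1$, then $\mathrm{Err}_{\rm MaxSum}\asymp\Lambda^{1/(1+\kappa)}$ in every dimension.*

## 5 Extensions: Counting under Slow Expiration

When $h$ grows slowly, Theorem 2 leaves a factor of up to $\log^2T$ in low dimension. We now study this regime for counting. If $h(d)=\theta\ln d$, the mean delay $\sum_dp_d$ of DRR stays bounded exactly when $\theta>1$. We show that the error of optimal mechanisms changes at the same point. Define
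$$\mathcal D_\theta=\{d:\ J<d\le T,\ h(d)\le\theta\ln d\},\qquad B_\theta=\sum_{d\in\mathcal D_\theta}\frac{\ln(d/J)}{d\,h(d)}.$$

### 5.1 Algorithm: DRR with Trees

At the ages where random delays are too heavy, we use a tree counter whose confidence term is additive. It combines the tree mechanism [5, 6] with private restarts in the style of [7].

**Proposition 3.** *For every $\varepsilon>0$, there is an $\varepsilon$-DP counter for unbounded streams such that, for all $n,\ell\ge1$,*
$$\mathbb P\Big(|Y_n-S_n|>C\varepsilon^{-1}\big(\ln^2(2+n\varepsilon)+\ell\big)\Big)\le e^{-\ell}.$$

Given $\theta>1$, put $\omega=\sqrt\theta$ and choose $\eta\in(0,1/2)$ with $\zeta:=(1-2\eta)\omega>1$. Call an age $d$ *slow* if $0<h(d)\le\omega\ln d$. For $i\in\mathbb Z$, *level $i$* is the interval of ages with $2^i\le h(d)<2^{i+1}$. If it contains a slow age, let $a_i$ be the first one, let $I_i$ be the part of the level from $a_i$ onward, and put $b_i=\sup I_i\le\infty$.

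> **Algorithm 3: DRR-Tree**
> 1. Run DRR with $K=2$ and expiration function $(1-\eta)h$.
> 2. For each level $i$ with a slow age, cut the stream into blocks of length $b_i$. Run the counter of Proposition 3 on each block with $\varepsilon=\eta2^{i-1}$.
> 3. At round $t$, the items with age in $I_i$ form a window meeting at most two blocks. Estimate their sum from at most three prefix estimates, all at positions at most $t-a_i+1$. Clip the result between $0$ and the window length.
> 4. Output the sum of these estimates and the DRR reports of all remaining items.

### 5.2 Error Bounds

**Theorem 3.** *Let $h$ be arbitrary.*

1. *For every $\theta>1$, DRR-Tree is $h$-private and $C_\theta(J+B_\theta)$-accurate for all $T$ and $\beta$ simultaneously.*
2. *For every $\theta\in(0,1)$, under Assumption 1, $\mathrm{Err}_{\rm count}\ge c_\theta(J+B_\theta)$.*

Apart from constants, the bounds differ only through ages at which $h(d)/\ln d$ lies between the two chosen values of $\theta$.

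The lower bound is proved in three steps. First, a random walk down a wide tree is drawn toward a change in the input unless the errors oscillate substantially. Second, nesting such trees makes their oscillations add. Third, a sparse sequence of time scales captures a constant fraction of $B_\theta$, up to $O(J)$.

**Corollary 3.** *For fixed $\varepsilon,\kappa,\beta$ and $T\to\infty$, the optimal counting error has the order given in the last column.*

| $h(d)$ | Lower bound from [1] | Upper bound from [1] | Optimal order |
|---|---|---|---|
| $\varepsilon\ln^\kappa(1+d)$, $0<\kappa<1$ | $\frac{\log T}{(\log\log T)^\kappa}$ | $\log^{2-\kappa}T$ | $\log^{2-\kappa}T$ |
| $\varepsilon\ln(1+d)$, $\varepsilon<1$ | $\frac{\log T}{\log\log T}$ | $\log T$ | $\log T$ |
| $\varepsilon\ln(1+d)$, $\varepsilon>1$ | $\frac{\log T}{\log\log T}$ | $\log T$ | $\frac{\log T}{\log\log T}$ |
| $\varepsilon\ln^\kappa(1+d)$, $\kappa>1$ | $\frac{\log T}{(\log\log T)^\kappa}$ | $\frac{\log T}{(\log\log T)^{\kappa-1}}$ | $\frac{\log T}{(\log\log T)^\kappa}$ |
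| $\varepsilon d^\kappa$, $\kappa>0$ | $(\log T)^{\frac1{1+\kappa}}$ | $(\log T\log\log T)^{\frac1{1+\kappa}}$ | $(\log T)^{\frac1{1+\kappa}}$ |

The third column is what the algorithm of [1] gives when its parameters are tuned to a known $T$. The second column is the order of $J$. In the first two rows, $B_\theta$ has the stated optimal order for all $\theta$ near one. In the other rows, $B_\theta=0$ for some $\theta>1$ and all large $T$. The corollary therefore follows from Theorem 3.

## 6 Conclusion

The number of pending observations, which controls regret in delayed bandits, also controls error under expiring privacy. It gives the exact optimum for universal release, and the finiteness of its mean locates the transition for counting.

Some cases remain unresolved. Theorem 3 leaves a gap when $h(d)/\ln d\to1$. For slowly growing $h$ and $1<m<T$, we determine the MaxSum error only within a factor $O(\log^2T)$. Part 2 of Theorem 1 is tight only for bounded $\Gamma$, and we do not claim that our distinct-elements bound is optimal.

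## References

[1] J. D. Andersson, M. Henzinger, R. Pagh, T. A. Steiner, and J. Upadhyay. Continual counting with gradual privacy expiration. *NeurIPS*, 2024. arXiv:2406.03802.

[2] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[3] J. Blanchet, R. Xu, and Z. Zhou. Delay-adaptive learning in generalized linear contextual bandits. arXiv:2003.05174, 2020.

[4] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, and N. Taft. Private decayed predicate sums on streams. *ICDT*, 2013.

[5] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[6] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[7] C. Dwork, M. Naor, O. Reingold, and G. Rothblum. Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*, 2015.

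[8] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[9] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and K. Wu. On differentially private counting on trees. *ICALP*, 2023.

[10] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[11] P. Jain, I. Kalemaj, S. Raskhodnikova, S. Sivakumar, and A. Smith. Counting distinct elements in the turnstile model with differential privacy under continual observation. *NeurIPS*, 2023.

[12] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith. The price of differential privacy under continual observation. *ICML*, 2023.

[13] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

[14] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. arXiv:1504.00429, 2015.

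[15] M. Pan. Randomized response with gradual release of privacy budget. arXiv:2401.13952, 2024.

[16] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

[17] T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[18] X. Xiao, Y. Tao, and M. Chen. Optimal random perturbation at multiple privacy levels. *PVLDB*, 2009.

## A Table of Parameters

| Notation | Definition |
|---|---|
| $h(d)$ | privacy loss allowed at age $d$ |
| $T,\ \beta,\ \Lambda$ | horizon, failure probability, and $\ln(T/\beta)$ |
| $J$ | least $j$ with $jh(j)\ge\Lambda$, capped at $T$ |
| $\Gamma$ | number of doublings of the age that suffice to double $h$ |
| $K,\ d_K$ | alphabet size; least age with $h\ge\ln K$, capped at $T$ |
| $p_d,\ G_t$ | delay tail; number of pending items |
| $m,\ W_m$ | MaxSum dimension; additional error for one statistic |
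| $B_\theta$ | additional error for counting |

## B Auxiliary Results

We use post-processing, adaptive composition, group privacy and the Laplace mechanism in their standard forms [8].

**Fact 1 (AboveThreshold, [8, Theorem 3.23]).** Let $Q_1,Q_2,\dots$ be sensitivity-one queries. Let $\nu_0\sim\mathrm{Lap}(2/\varepsilon)$ and $\nu_n\sim\mathrm{Lap}(4/\varepsilon)$, $n\ge1$, be independent. Reporting the first $n$ with $Q_n+\nu_n\ge\nu_0$ is $\varepsilon$-DP.

**Fact 2.** A sum of $n$ independent standard exponentials exceeds $2(n+\ell)$ with probability at most $2^ne^{-n-\ell}\le e^{-\ell}$. This is Chernoff's bound with parameter $1/2$.

**Fact 3 ([17]).** A shift by a vector of sup norm at most one changes the density of $\mathrm{Cube}(n,\eta)$ by a factor of at most $e^\eta$. If $N$ has this law, then $\eta\|N\|_\infty$ is distributed as a sum of $n$ independent standard exponentials.

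## C Missing Proofs

### Proof of Proposition 1

Put $n=\lfloor2\alpha\rfloor+1$. The claim is immediate if $n\ge J$. It also holds if $T/\beta<256$, since Assumption 1 then gives $J<16$.

Otherwise, cut the stream into $\lfloor T/n\rfloor\ge T/(2n)$ blocks of length $n$. Let $E_i$ be the event that block $i$ is the first whose last output exceeds $\alpha$. These events are disjoint, and on the zero stream their union has probability at most $\beta$.

On the stream with ones exactly in block $i$, the event $E_i$ has probability at least $3/4$. It is decided when those $n$ items have age at most $n$. Group privacy therefore gives $\beta\ge\frac T{4n}e^{-nh(n)}$. Since $n<J\le e^{\Lambda/2}$,
$$nh(n)\ge\Lambda/2-\ln4\ge\Lambda/4.$$
Hence $4n\,h(4n)\ge\Lambda$, and $J\le4n\le8\alpha+4$. $\square$

### Proof of Proposition 2, parts 1 and 3

**Part 1.** The report $R_{s,d}$ equals $x_s$ with probability $e^{h(d)}/(e^{h(d)}+K-1)$. It equals each other symbol with probability $1/(e^{h(d)}+K-1)$. It is therefore $h(d)$-DP. The reports at smaller ages are generated from $R_{s,d}$ and independent randomness, so they are post-processing. The reports of other items do not depend on $x_s$.

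**Part 3.** Put $j=\max\{J,d_K\}$ and $A=2^\Gamma$. We may assume $j<T$, so that $h(j)\ge\ln K\ge\ln2$ and $jh(j)\ge\Lambda$. For $r\ge1$ and $A^rj<d\le T$, we have $h(d)\ge2^rh(j)$. Thus
$$p_d\le Ke^{-h(d)}\le e^{-(2^r-1)h(j)}\le2^{2-2^r}e^{-h(j)}.$$
It follows that $\sum_{Aj<d\le T}p_d\le C_1je^{-h(j)}$, where $C_1=\sum_{r\ge1}A^{r+1}2^{2-2^r}\ge1$ depends only on $\Gamma$.

Take $n=\lceil eC_1j\rceil$. By (1) and $n!\ge(n/e)^n$,
$$\mathbb P(G_t\ge Aj+n)\le e^{-nh(j)}\le\beta/T.$$
A union bound over $t$ finishes the proof. $\square$

### Proof of Theorem 1

**Part 1.** In DRR, the report of age $d$ is wrong with probability $(1-1/K)p_d$, independently across items.

For the converse, we follow the stochastic domination argument of [16]. Draw the stream $X$ uniformly, and condition on $Y_t$ and on all items except $X_s$. By privacy and Bayes' rule, the posterior probabilities of any two values of $X_s$ have ratio at most $e^{h(d)}$, where $d=t-s+1$. So coordinate $s$ of $Y_t$ is wrong with conditional probability at least
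$$\frac{K-1}{e^{h(d)}+K-1}=(1-1/K)p_d.$$
By averaging, the same bound holds conditionally on the error indicators of coordinates $1,\dots,s-1$. Generating these indicators in order from independent uniform variables couples them so that $H_t\ge\bar G_t$. Some fixed stream has tail probability at least the average.

**Part 2.** The upper bound is Proposition 2, and the lower bound of order $J$ is Proposition 1. At ages $d<d_K$, we have $(1-1/K)p_d\ge(K-1)/(2K-1)\ge1/3$. Hence $\bar G_T$ dominates a $\mathrm{Bin}(d_K-1,1/3)$ variable. Such a variable is at least $\lfloor(d_K-1)/3\rfloor$ with probability at least $1/2$. Part 1 now gives $\alpha\ge\lfloor(d_K-1)/3\rfloor$. $\square$

### Proof of Theorem 2

**Preliminaries.** If $j\ge T$, the error is at most $j$. So assume $j<T$. For $j\le d\le T$, we claim that
$$h(d)\ge\Lambda/j,\qquad\min\{d,3\tau\}/j^2\le6h(d).\tag{2}$$
The first inequality follows from $j>J$. If $d<\tau$, both $d$ and $m/h(d)$ are at least $j>W_m$. The definition of $W_m$ then forces $h(d)\ge d/j^2$. If $d\ge\tau>j$, applying this at $\tau-1$ gives $h(d)\ge\tau/(2j^2)$. If $\tau=j$, the first inequality gives $h(d)\ge\tau/j^2$. This proves (2).

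When $\tau<\infty$, splitting the levels $r$ by their residues modulo $\Gamma$ gives geometric series. Thus, for $d\le T$,
$$\sum_{r:\,2^r\tau\le d}h(2^r\tau)\le2\Gamma h(d),\qquad\sum_{r:\,2^r\tau\le T}\frac1{h(2^r\tau)}\le\frac{2\Gamma}{h(\tau)}.\tag{3}$$
In Step 3, $(u_r-u_{r+1})/(2^r\tau)\in\{0,1,2\}$, and $u_r+2^r\tau\le t$ whenever $u_r>0$. Each checkpoint therefore uses at most two blocks per level, all of them already recorded.

**Privacy.** Consider an item of age $d$. It belongs to a recorded level-$r$ block only if $2^r\tau\le d$. By Fact 3 and (3), the recorded sums cost at most $h(d)/2$.

Condition on those sums. Each checkpoint then has sensitivity one. The item affects no published checkpoint if $d\le j$, and at most $d/j$ otherwise. Since $u_0>t-2\tau$, it also affects at most $2\tau/j+1\le3\tau/j$ checkpoints. The affected checkpoints are consecutive, so they meet at most $\min\{d,3\tau\}/(j\Lambda)+2$ groups. By Fact 3 and (2), they cost at most
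$$\frac{\min\{d,3\tau\}}{16j^2}+\frac{\Lambda}{8j}\le\frac{h(d)}2.$$

**Accuracy.** There are at most $T$ groups and $2T$ recorded blocks. Apply Facts 2 and 3 to each with $\ell=\Lambda+2$. All the resulting bounds hold except with probability $3\beta/e^2<\beta$.

On this event, the checkpoint noise is at most $Cj$. Using an outdated checkpoint costs at most $2j$. If $\tau<\infty$, then $h(\tau)\ge\max\{m,\Lambda\}/j$, and (3) bounds the block noise by
$$\sum_r\frac{16\Gamma(m+\Lambda+2)}{h(2^r\tau)}\le128\,\Gamma^2j.$$
For $m=\infty$ there are no blocks. This proves both upper bounds.

**Lower bound.** Put $n=\lfloor2\alpha\rfloor+1$, and let $1\le k\le m$ satisfy $3nk\le T$. For $b\in\{0,1\}^k$, padded with zeros to length $m$, use the following stream from [12]. Start with $n$ copies of $b$. Then, for $i=1,\dots,k$, append $n$ copies of $e_i$ followed by $n$ copies of $\mathbf 1-e_i$. Pad the stream with zeros.

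Just after the copies of $e_i$, MaxSum equals $ni+nb_i$. An accurate transcript therefore reveals $b$ by round $3nk$. These streams differ only in their first $n$ items. Comparing each $b\ne0$ with $b=0$ gives
$$\tfrac34(2^k-1)e^{-nh(3nk)}\le\tfrac14,\qquad\text{so}\qquad nh(3nk)\ge k\ln2.$$

Fix $d\le T$. Either $n>d/3$, or we can take $k=\min\{m,\lfloor d/(3n)\rfloor\}\ge\min\{m,d/(6n)\}$. In the second case, $n\ge m\ln2/h(d)$ or $n^2\ge d\ln2/(6h(d))$. Hence $n\ge W_m/3$. Proposition 1 supplies the term $J$.

Finally, if $m\ge T$ and $d/h(d)\ge1$, then $m/h(d)\ge\sqrt{d/h(d)}$. So $W_\infty\le W_m+1$, which proves the last claim. $\square$

### Proof of Proposition 3

We first treat integer inputs, where neighboring streams differ by at most one in one position, and prove the bound with $\ln^2(2+n)$. Put $\varepsilon'=\varepsilon/3$.

**The tree.** For each $i\ge0$, add $\mathrm{Lap}((i+1)/\varepsilon')$ noise to the sum over each dyadic subinterval of $[2^i,2^{i+1})$. Each position in this range lies in $i+1$ such intervals, so the result is $\varepsilon'$-DP.

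A prefix ending at $n\in[2^i,2^{i+1})$ is a disjoint union of at most $2i+1$ intervals. Let $\tilde S_n$ be the resulting estimate. Apply Fact 2 with $\ell=\ln(16n^2)$ and sum over $n$. With probability at least $7/8$, we have $|\tilde S_n-S_n|\le C\ln^2(2+n)/\varepsilon$ for all $n$.

**Restarts.** A *run* uses a fresh tree and its own time index. It applies AboveThreshold with parameter $\varepsilon'$ to the queries
$$Q_n=|\tilde S_n-S_n|-C'\ln^2(2+n)/\varepsilon.$$
When the alarm fires, the run publishes its total plus $\mathrm{Lap}(1/\varepsilon')$ noise, and a new run begins with the next input. The counter outputs the sum of the published totals and the estimate of the unfinished run, if there is one.

By a union bound, with probability at least $7/8$ we have $|\nu_0|+|\nu_n|\le C\ln(2+n)/\varepsilon$ for all $n$. For a large constant $C'$, a run therefore ends with probability at most $1/2$, on any input.

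**Privacy.** Given the noisy tree, the queries have sensitivity one. The transcript of one run is thus $\varepsilon$-DP by composition. The likelihood of a full transcript factors over its runs, and only the factor of the run containing the changed input differs between neighbors.

**Accuracy.** At least $k$ runs end with probability at most $2^{-k}$. Taking $k=\lceil2\ell\rceil$ and using Fact 2, the published totals have combined error at most $C\ell/\varepsilon$, except with probability $2e^{-\ell}$.

The unfinished run has raised no alarm. Its error is thus at most $C'\ln^2(2+n)/\varepsilon$ plus the absolute values of two AboveThreshold noises. Draw one threshold noise and one query noise in advance for each round. The first $2n$ of them are all at most $4(\ln(2n)+\ell)/\varepsilon'$ in absolute value, except with probability $e^{-\ell}$. Replacing $\ell$ by $\ell+2$ gives the bound.

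**Batching.** For a bit stream, feed this counter the sums of consecutive batches of $\lceil1/\varepsilon\rceil$ bits. After $n$ bits, there are at most $n\varepsilon$ complete batches and fewer than $1/\varepsilon$ unprocessed bits. $\square$

### Proof of Theorem 3, part 1

Constants in this proof may depend on $\theta$.

**Privacy.** An item of age $d$ affects the level-$i$ estimates used so far only if $d\ge a_i$, which implies $2^i\le h(d)$. It lies in one block per level. The counters therefore cost at most $\sum_{2^i\le h(d)}\eta2^{i-1}\le\eta h(d)$, and DRR costs $(1-\eta)h(d)$.

The error never exceeds $T$, so assume from now on that $J<T$. Then $h(J)\ge\Lambda/J$.

**Error of the reports.** Let $V$ be the set of ages up to $T$ that lie in no $I_i$. If $d\in V$ and $d>J$, then $h(d)>\omega\ln d$. The delay tail in Step 1 therefore satisfies
$$p_d\le2e^{-(1-\eta)h(d)}\le2e^{-\eta h(J)}d^{-\zeta}.$$
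With $C_1=2/(\zeta-1)$, inequality (1) gives
$$\mathbb P\big(G_t(V)\ge J+n\big)\le e^{C_1-\eta nh(J)}.$$
For $n=\lceil(C_1+2)J/\eta\rceil$, this is at most $e^{-\Lambda-1}$. So, except with probability $\beta/e$, the reports contribute at most $CJ$ in every round.

**Error of the counters.** Levels with $2^{i+1}\le h(J)$ contain only ages below $J$. By clipping, they contribute at most $J$ in total.

The sums below range over the other levels that have $a_i\le T$. There are at most $T$ of them. Put $N_i=\min\{b_i,T\}$ and $u_i=(\ln(N_i/J))^+$. Apply Proposition 3 with $\ell=3\Lambda$ to all of the at most $T^2$ prefix estimates. Except with probability $\beta/16$, these levels contribute at most
$$C\sum_i2^{-i}\big(\Lambda+\ln^2(2+N_i2^i)\big)\le C\sum_i2^{-i}\big(\Lambda+\ln^2(2+J2^i)+u_i^2\big).$$
Since $2^i>h(J)/2$, we have $\Lambda\sum_i2^{-i}\le4J$. The numbers $z_i=J2^i$ exceed $1/2$ and grow geometrically, so $J\sum_i\ln^2(2+z_i)/z_i\le CJ$. It remains to bound $\sum_i2^{-i}u_i^2$.

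Call a level *covered* if
$$u_i^2\le C_2\sum_{d\in\mathcal D_\theta,\ h(d)<2^{i+1}}\frac{\ln(d/J)}d,$$
where $C_2$ is a sufficiently large constant. Because $\sum_{2^{i+1}>h(d)}2^{-i}\le4/h(d)$, the covered levels contribute at most $4C_2B_\theta$.

Suppose $i\le-2$. Every $d\in(J,N_i]$ has $h(d)<2^{i+1}\le1/2<\theta\ln d$. Also $\sum_{J<d\le N_i}\ln(d/J)/d\ge u_i^2/4$, by comparison with the integral. So the level is covered.

Suppose $i\ge-1$, and let $d_i$ be the last slow age in $I_i\cap[1,T]$. Either $N_i=d_i$, or
$$\omega\ln N_i<h(N_i)<2h(d_i)\le2\omega\ln d_i.$$
In both cases $u_i\le2\ln d_i$. Every age $d\in[d_i^{1/\omega},d_i]$ satisfies $h(d)\le\omega\ln d_i\le\theta\ln d$ and $h(d)<2^{i+1}$.

If $d_i\ge\max\{J^{2\omega},C_3\}$ for a large constant $C_3$, these ages have $\ln(d/J)\ge(\ln d_i)/(2\omega)$. Their reciprocals sum to at least $(1-1/\omega)\ln d_i-1\ge c\ln d_i$. So the level is covered.

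Every remaining level has $i\ge-1$ and $u_i\le C\ln(2J)$. Together they contribute at most $C\ln^2(2J)\le CJ$. $\square$

### Proof of Theorem 3, part 2

Rounding the outputs preserves privacy and adds at most $1/2$ to the error. We therefore consider integer-valued mechanisms. Write $Z_t=Y_t-S_t$ and $\mathrm{osc}(Z)=\max_tZ_t-\min_tZ_t$.

Call a pair $(n,\Delta)$ *hard* if there is a law on $\{0,1\}^n$ under which every $h$-private integer-valued mechanism has $\mathrm{osc}(Z)\ge\Delta$ with probability at least $1/2$. Every pair $(n,0)$ is hard. Padding with zeros shows that hardness persists when $n$ increases.

**Lemma 1.** *For every $\rho\in(0,1)$, there is an integer $k$ with the following property. Let $(n,\Delta)$ be hard, let $L\ge1$ be an integer, and let $0<v\le\rho L\ln k$. Put*
$$q=\lceil1/v\rceil,\qquad r=\lceil8(L\ln k+3)\rceil,\qquad n'=k^Lr(n+q).$$
*If $h(n')\le v$, then $\big(n',\ \Delta+L^2/(272k^2v)\big)$ is hard.*

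*Proof.* Choose $k\ge576$ with $\rho\ln k+4\le(1-288/k)(\ln k-7)$. Define $\gamma,\lambda>0$ by
$$\gamma=\frac{qv+3}{L(1-288/k)},\qquad e^\gamma=1+\frac{e^\lambda-1}{17}.$$
Concavity of the logarithm gives $\lambda\le17\gamma$, and clearly $\lambda\le\gamma+3$. Since $1\le qv\le v+1$, we have $\gamma\le\ln k-7$. Hence
$$e^\lambda\le k/50,\qquad\lambda\le136\,qv/L.\tag{4}$$

Cut the $n'$ rounds into $k^L$ equal intervals. View them, in order, as the leaves of a $k$-ary tree of depth $L$.

**Step 1: a random walk.** For $z\in\mathbb R^{n'}$ and a node $u$, let $M_u$ be the maximum of $z$ over the rounds below $u$. Put
$$R(z)=M_{\rm root}-\min_{\text{leaves }w}M_w,\qquad R_0=\frac{qL}{2k^2\lambda}.$$
At an internal node, write $M_1,\dots,M_k$ for the values of its children, and set $M_0=M_1$ and $M_{k+1}=M_k$. The walk moves to child $a$ with probability
$$\pi_a=\frac1{2k}+\frac{\phi_a}2,\qquad\phi_a=\frac{e^{s_a}}{\sum_be^{s_b}},\qquad s_a=\frac\lambda q(M_{a+1}-M_{a-1}).$$
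Let $\mu_z(w)$ be the probability that the walk from the root ends at leaf $w$.

A *ramp at $w$* is a vector that equals $0$ before $w$, equals $q$ after $w$, and lies in $[0,q]$ on $w$. We claim that, if $R(z)\le R_0$, then for any choice of one ramp $\sigma_w$ at each leaf,
$$\sum_w\mu_{z+\sigma_w}(w)\ge e^{qv+3}.\tag{5}$$

Fix an ancestor of $w$, and let $a$ be its child leading to $w$. Primes denote values after adding $\sigma_w$. The value $M_b$ rises by $0$ for $b<a$, by $q$ for $b>a$, and by an amount in $[0,q]$ for $b=a$. Every score thus rises by an amount in $[0,\lambda]$, and only scores with $|b-a|\le1$ can change. In particular, $\pi_a'\ge e^{-\lambda}\pi_a$ always.

Call the node *flat* if $\max_bM_b-\min_bM_b\le q/\lambda$. At a flat node $|s_b|\le1$, so $e^{-2}/k\le\phi_b\le e^2/k$ for all $b$. Call a step *good* if its node is flat and $1<a<k$.

At a good step, $s_a$ rises by exactly $\lambda$. Put $y=3e^2/k$. By (4), $y\le ye^\lambda\le1/2$, and so
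$$\frac{\phi_a'}{\phi_a}\ge\frac{e^\lambda}{1+y(e^\lambda-1)}\ge1+\frac{e^\lambda-1}2.$$
Consequently,
$$\frac{\pi'_a}{\pi_a}=1+\frac{\phi_a}{\phi_a+1/k}\Big(\frac{\phi'_a}{\phi_a}-1\Big)\ge1+\frac{e^\lambda-1}{2(1+e^2)}\ge e^\gamma.$$
If the path to $w$ has $N(w)$ steps that are not good, it follows that
$$\mu_{z+\sigma_w}(w)\ge\mu_z(w)\,e^{\gamma L-18\gamma N(w)}.\tag{6}$$

Now run the walk for $z$. Along it, $M_u$ never increases and falls by at most $R(z)$ in total. At a node that is not flat, the expected fall is at least $q/(2k\lambda)$. The expected number of such nodes is therefore at most $2k\lambda R_0/q=L/k$.

At a flat node, the walk chooses $a\in\{1,k\}$ with probability at most $2e^2/k\le15/k$. Hence $\sum_w\mu_z(w)N(w)\le16L/k$. Summing (6) and applying Jensen's inequality gives the lower bound $e^{\gamma L(1-288/k)}=e^{qv+3}$, which is (5).

**Step 2: the input.** Fill each leaf with $r$ *switches*, followed by $r$ samples from the law witnessing that $(n,\Delta)$ is hard. Switch $(w,i)$ consists of $q$ copies of one fair bit $\xi_{w,i}$. All switches and samples are independent.

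Turning a switch from $1$ to $0$ preserves the probability of the input and changes $q$ items, each of age at most $n'$. For fixed outputs, it adds a ramp $\sigma_{w,i}$ to $Z$. Group privacy gives
$$\mathbb E\big[(1-\xi_{w,i})\,\mu_Z(w)\big]\ge e^{-qv}\,\mathbb E\big[\xi_{w,i}\,\mu_{Z+\sigma_{w,i}}(w)\big].$$
Average over $i$ and sum over $w$. The left side is then at most one.

Let $E$ be the event that $R(Z)\le R_0$ and every leaf has at least $r/4$ switches equal to $1$. On $E$, apply (5), choosing at each leaf the ramp $\sigma_{w,i}$ that minimizes $\mu_{Z+\sigma_{w,i}}(w)$. We obtain $1\ge\frac14e^3\,\mathbb P(E)$.

By Hoeffding's inequality, some leaf has too few such switches with probability at most $k^Le^{-r/8}\le e^{-3}$. Therefore $\mathbb P(R(Z)\le R_0)\le5e^{-3}$.

**Step 3: nesting.** Condition on all inputs and outputs preceding one of the samples. The sample is independent of this past. The conditioned mechanism is still $h$-private on the sample, because the probability of the past does not depend on later inputs and cancels in every likelihood ratio. Adding a constant to $Z$ does not change its oscillation. So $Z$ oscillates by at least $\Delta$ on this sample with conditional probability at least $1/2$.

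Except with probability $k^L2^{-r}\le e^{-3}$, every leaf contains such a sample. Applying this to the leaf with the smallest $M_w$ gives $\mathrm{osc}(Z)\ge R(Z)+\Delta$. Thus $\mathrm{osc}(Z)\ge R_0+\Delta$ with probability at least $1-6e^{-3}>1/2$. By (4), $R_0\ge L^2/(272k^2v)$. $\square$

**Choice of time scales.** Constants may now depend on $\theta<1$. If $J=T$, then $B_\theta=0$ and Proposition 1 suffices. So assume $J<T$, which gives $h(J)\ge1/J$. Put
$$\theta_1=\frac{1+\theta}2,\qquad\rho=\sqrt{\theta_1},\qquad A=\frac3{1-\rho},\qquad u(d)=\ln(d/J).$$
Take $k$ from Lemma 1. Choose $u_0\ge A\ln k$ such that $16u+50\le e^{u/A}$ for all $u\ge u_0$. We repeatedly use $\sum_{J<d\le Je^u}1/d\le u$.

We discard two sets of ages from $\mathcal D_\theta$.

- Ages with $u(d)\le u_0$ contribute at most $u_0^2/h(J)\le CJ$ to $B_\theta$.
- Ages with $h(d)>\theta_1u(d)$ satisfy $u(d)<\theta\ln J/(\theta_1-\theta)$. Each contributes less than $1/(\theta_1d)$, so together they contribute at most $C\ln J\le CJ$.

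Group the remaining ages into shells $A^\ell\le u(d)<A^{\ell+1}$. If $d$ is the smallest remaining age in a shell, that shell contributes at most $A^{2\ell+2}/h(d)\le A^2u(d)^2/h(d)$.

Keep the parity of $\ell$ with the larger total contribution. List the smallest ages of its nonempty shells as $d_1<d_2<\cdots$, and put $d_0=J$. Then $u(d_{i-1})\le u(d_i)/A$, and
$$B_\theta\le CJ+2A^2\sum_{i\ge1}\frac{u(d_i)^2}{h(d_i)}.\tag{7}$$

Start from the hard pair $(d_0,0)$. Given a hard pair $(d_{i-1},\Delta)$, write $u=u(d_i)$ and apply Lemma 1 with
$$n=d_{i-1},\qquad v=h(d_i),\qquad L=\Big\lfloor\frac{(1-2/A)u}{\ln k}\Big\rfloor.$$
We check its hypotheses. Since $u>u_0$, we have $L\ln k\ge(1-3/A)u=\rho u$. Hence $L\ge1$ and $v\le\theta_1u\le\rho L\ln k$. Moreover, $q\le J\le n\le Je^{u/A}$ and $r\le8u+25$. Therefore
$$n'\le Je^u(16u+50)e^{-u/A}\le d_i,$$
and so $h(n')\le v$. It follows that $\big(d_i,\ \Delta+c\,u(d_i)^2/h(d_i)\big)$ is hard.

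By induction, $(T,\Delta^*)$ is hard for $\Delta^*=c\sum_iu(d_i)^2/h(d_i)$. A rounded $\alpha$-accurate mechanism has $\mathrm{osc}(Z)\le2\alpha+1$ with probability at least $3/4$. Hence $\Delta^*\le2\alpha+1$. Together with (7) and Proposition 1, this gives $J+B_\theta\le C_\theta(1+\alpha)$. $\square$
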